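# The Price of Unbiasedness after Any Number of Randomized Hadamard Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

After a uniformly random rotation, a biased scalar quantizer can be made into an unbiased vector quantizer by rescaling. We ask whether randomized Hadamard transforms can remove bias in this way, and show that they cannot, however many are composed. The vector estimate is unbiased only if the symmetrized scalar quantizer is itself unbiased at almost every input.

We then determine the cost of this constraint. Let $K=\pi\sqrt3/2$ and allow $B\ge2$ levels per coordinate. One transform achieves unbiasedness with mean squared error at most $K/(B-1)^2$ in every dimension. In high dimension, no number of transforms achieves $K/B^2$, while a uniform rotation does. At one bit the limiting optimum is exactly $1.6073\ldots$ for every number of transforms, against $\pi/2-1$ for a uniform rotation. Our quantizer also lowers the best known inner product constant for a single transform by a factor of three on orthogonal queries, which is optimal.

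## 1 Introduction

A standard way to compress a unit vector $x\in\mathbb R^d$ is to rotate it at random and quantize each coordinate. When many compressed vectors are averaged, the reconstruction $\widetilde x$ should satisfy $\mathbb E\widetilde x=x$. With a uniform (Haar) rotation, symmetry makes $\mathbb E\widetilde x$ a multiple of $x$, so the Lloyd–Max quantizer only needs rescaling [VBP+21, VBP+22].

Dense rotations are slow, and implementations use one or several randomized Hadamard transforms $HD$ instead. Feng, Indyk, Kapralov, Krachun and Prokhorov [FIK+26] obtained an unbiased quantizer from a single transform, with error $(K+o(1))/B^2$ as $B\to\infty$. Here $K:=\pi\sqrt3/2$, which is also the constant for a Haar rotation. Their unbiasedness does not come from the transform. It comes from a reconstruction map designed to make the scalar quantizer unbiased at every real input.

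In this paper we ask whether that design is forced, what it costs at a given bit-width, and whether more transforms would reduce the cost.

### 1.1 Our results

Let $d\ge4$ be a power of two, let $H=H^\top$ be the normalized Walsh–Hadamard matrix, and let $R_r=HD_r\cdots HD_1$, where the $D_i$ are independent diagonal matrices of random signs.

A *$B$-level quantizer* is a jointly measurable random function $Q:\mathbb R\to\mathbb R$ that takes at most $B$ values for each value of its seed. This covers stochastic rounding and all forms of dithering. A *scheme* consists of a random orthogonal matrix $R$ and $B$-level quantizers $Q_1,\dots,Q_d$, which are independent of $R$ but may depend on each other. Its output is
$$\widetilde x=d^{-1/2}R^\top\big(Q_i(z_i)\big)_{i\le d},\qquad z=\sqrt d\,Rx .$$
Its *error* is $\sup_{x\in\mathcal S^{d-1}}\mathbb E\|\widetilde x-x\|^2$, and it is *unbiased* if $\mathbb E\widetilde x=x$ for all unit $x$. With $B=2^b$ it uses exactly $bd$ bits.

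Our first result says that scalar unbiasedness is forced.

**Theorem 1.1.** *Consider a scheme of finite error with $R=R_r$, for any $r\ge1$, and put $m(t)=\frac1{2d}\sum_i\mathbb E[Q_i(t)-Q_i(-t)]$. Then $\mathbb E\widetilde x=x$ for almost every unit $x$ if and only if $m(t)=t$ for almost every $|t|<\sqrt d$.*

Let $\mathcal E_r(B,d)$ be the infimum of the error over unbiased schemes with $R=R_r$, and define $\mathcal E_{\rm Haar}(B,d)$ likewise. Write $\varphi,\Phi$ for the standard Gaussian density and distribution function, and $\Lambda=\int_{\mathbb R}\sqrt{\Phi(1-\Phi)}$.

**Theorem 1.2.** *For every $B\ge2$ there is $d_0$ such that, for all $d\ge d_0$ and all $r\ge1$,*
$$\mathcal E_{\rm Haar}(B,d)<\frac K{B^2}<\mathcal E_r(B,d)\le\mathcal E_1(B,d)\le\frac K{(B-1)^2}.$$
*The last two inequalities hold for every $d$. Moreover, $\mathcal E_r(2,d)\le\Lambda^2-1=1.6073\ldots$ for all $r,d$, and $\mathcal E_r(2,d)\to\Lambda^2-1$ as $d\to\infty$, uniformly in $r$.*

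Thus one transform with one extra *level* beats any number of transforms, and at one bit extra transforms gain nothing in the limit.

| Bits $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Haar rotation, rescaled Lloyd–Max, $d\to\infty$ | 0.571 | 0.133 | 0.0358 | 0.0096 |
| Our lower bound, any $r$, large $d$ | 1.607 | 0.170 | 0.0425 | 0.0106 |
| Our upper bound, $r=1$, all $d$ | 1.608 | 0.303 | 0.0556 | 0.0121 |
| Upper bound of [BVP+24], $r=1$ | 4.831 | 0.692 | 0.131 | 0.0272 |

The quantizer behind the bound $K/(B-1)^2$ also estimates inner products.

**Theorem 1.3.** *For every $B\ge2$, every unit $x$ and every $y\in\mathbb R^d$, Algorithm 1 satisfies $\mathbb E\widetilde x=x$ and*
$$\mathbb E\|\widetilde x-x\|^2\le\frac K{(B-1)^2},\qquad \mathbb E\langle y,\widetilde x-x\rangle^2\le\frac K{(B-1)^2}\cdot\frac{\|y\|^2+2\langle x,y\rangle^2}{d}.$$

Summing over an orthonormal basis of queries and applying Theorem 1.2 shows that the prefactor in the second bound cannot be lowered below $K/B^2$.

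For a single transform, the lower bound does not require exact unbiasedness.

**Theorem 1.4.** *Fix $B\ge 2$. If schemes with $R=R_1$ satisfy $\sup_x\|\mathbb E\widetilde x-x\|\to0$ as $d\to\infty$, then the lower limit of their errors exceeds $K/B^2$. For $B=2$ it is at least $\Lambda^2-1$.*

### 1.2 Related work

Our encoder, and the idea of reconstructing with a function whose local averages equal the inverse compander, are from [FIK+26]. Their bound is asymptotic in $B$. We choose a different reconstruction function, which gives a bound for every $B$.

Lin, Mirrokni and Woodruff [LMW26] introduced the pairwise independent dithers that we use, and proved the inner product bound $(3K+o(1))\|y\|^2/(dB^2)$. QUIC-FL [BVP+24] gives the finite-bit bounds in the table, while also transmitting large coordinates exactly.

Ben-Basat et al. [BKM+26] and Zilca and Mendelson [ZM26] show that two transforms make each coordinate nearly Gaussian. In particular, [BKM+26] obtain one-bit error $\pi/2-1+O(d^{-1/2})$ with squared bias $O(d^{-1/2})$. So Theorem 1.4 fails for $r=2$. By Theorem 1.2, removing this remaining bias within the model nearly triples the error.

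Jiang, Gao and Cai [JGC26], extending a calculation of Brady, found the optimal pointwise unbiased one-bit quantizer for a given scalar source. The constant $\Lambda$ and the quantizer in Appendix B.3 are theirs, and Lemma B.1 extends their converse to $B$ levels. What we add at one bit is that pointwise unbiasedness is necessary, and that no Rademacher sum is a worse input than the Gaussian.

## 2 Construction of the quantizer: the MSE guarantee

Throughout, $\varepsilon$ is a vector of independent random signs, $\gamma\sim\mathcal N(0,1)$, and $W$ is uniform on $[-\frac12,\frac12]$. Set
$$F(t)=\Phi(t/\sqrt3),\qquad n=B-1,\qquad \psi(u)=F^{-1}(u/n)\quad(0<u<n).$$

**Lemma 2.1.** *There is a function $G:(-\frac12,n+\frac12)\to\mathbb R$ such that, for all $u\in(0,n)$,*
$$\mathbb E\,G(u+W)=\psi(u),\qquad \operatorname{Var}G(u+W)\le\psi'(u)^2/12 .$$

**Algorithm 1.**

1. *Shared randomness.* Sample $D$ and independent uniform $V_0,V_1\in[0,1)$. Put $U_i=(V_0+iV_1)\bmod1$. The $U_i$ are uniform and pairwise independent [LMW26, Lemma 3.1].
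2. *Quantize.* Compute $z=\sqrt d\,HDx$ and send $j_i=\lfloor nF(z_i)-U_i\rfloor+1\in\{0,\dots,B-1\}$.
3. *Dequantize.* Return $\widetilde x=d^{-1/2}DH\,\big(G(j_i+U_i-\frac12)\big)_{i\le d}$.

To construct $G$, we write $\psi'$ as a positive mixture of exponentials and invert the averaging for each exponential separately.

**Claim 2.2.** *There is a positive measure $\sigma$ on $\mathbb R$ with $\psi'(u)=\int e^{\xi u}\sigma(d\xi)$ for $0<u<n$.*

*Proof.* We use two parts of Löwner's theorem [Bha97, §V.4].

- A real function on an interval is operator monotone if it continues analytically to a self-map of the upper half-plane.
- An operator monotone $f$ on $(-1,1)$ satisfies $f'(t)=\int_{[-1,1]}(1-at)^{-2}\mu(da)$ for a finite positive measure $\mu$.

Let $\Phi_N(t)=\frac12+c_N\int_0^t(1-s^2/2N)^Nds$, normalized to map $[-\sqrt{2N},\sqrt{2N}]$ onto $[0,1]$. The only critical values of this polynomial are $0$ and $1$. Hence its inverse on $(0,1)$ continues analytically to the simply connected domain $(\mathbb C\setminus\mathbb R)\cup(0,1)$.

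The continuation is nonreal at nonreal points, because $\Phi_N$ has real coefficients. Its derivative at $1/2$ is positive, so it preserves the upper half-plane. Thus $\Phi_N^{-1}$ is operator monotone on $(0,1)$, and so is its pointwise limit $\Phi^{-1}$. The claim follows from $(1-at)^{-2}=\int_0^\infty we^{-w}e^{wat}dw$ and an affine change of variable. ∎

*Proof of Lemma 2.1.* Define
$$G(u)=\int\left(\frac{e^{\xi u}}{2\sinh(\xi/2)}-\frac{e^{\xi n/2}}{\xi}\right)\sigma(d\xi),$$
where the integrand at $\xi=0$ is $u-n/2$. By Claim 2.2, the integral converges absolutely and locally uniformly on $(-\frac12,n+\frac12)$. Since $\mathbb Ee^{\xi W}=2\sinh(\xi/2)/\xi$, we get $\mathbb E\,G(u+W)=\psi(u)-\psi(n/2)=\psi(u)$.

The inequality $v\coth v\le1+v^2/3$ gives
$$\operatorname{Var}\frac{e^{\xi W}}{2\sinh(\xi/2)}=\frac{(\xi/2)\coth(\xi/2)-1}{\xi^2}\le\frac1{12}.$$
By Minkowski's inequality, the standard deviation of $G(u+W)$ is at most $\int e^{\xi u}\sigma(d\xi)/\sqrt{12}=\psi'(u)/\sqrt{12}$. ∎

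Let $Q$ be the scalar quantizer in Algorithm 1. For fixed $t$, $Q(t)$ has the law of $G(nF(t)+W)$. Therefore, for every $t\in\mathbb R$,
$$\mathbb EQ(t)=t,\qquad\operatorname{Var}Q(t)\le\frac1{12n^2F'(t)^2}=\frac{\pi}{2n^2}\,e^{t^2/3}.\tag{1}$$
In particular $\mathbb E[\widetilde x\mid D]=x$. Each $z_i$ has the law of $\langle\varepsilon,x\rangle$, and, as in [FIK+26],
$$\mathbb Ee^{\langle\varepsilon,x\rangle^2/3}=\mathbb Ee^{\sqrt{2/3}\,\gamma\langle\varepsilon,x\rangle}\le\mathbb Ee^{\gamma^2/3}=\sqrt3.\tag{2}$$
Combining (1) and (2) gives $\mathbb E\|\widetilde x-x\|^2\le K/n^2$. Finally, $\mathcal E_r\le\mathcal E_1$ follows by conditioning on the first $r-1$ transforms.

## 3 Proof sketch of the lower bound

**From many transforms to one.** View the bias as a vector field on the sphere. Adding a transform applies a fixed operator $T$ to this field. Since $H$ is an involution, $T$ is self-adjoint, so $T^r$ and $T$ have the same kernel. Further transforms can shrink a bias but cannot cancel it.

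**From one transform to scalars.** Nearly two-sparse inputs force $m(t)=t$ for $|t|<\sqrt2$. Beyond that range, we choose inputs for which only the two extreme values of $\langle\varepsilon,x\rangle$ lie outside the interval already covered. Appendix A contains both steps.

**The scalar bound.** We charge a price $\lambda$ per level. Duality then bounds the variance of an unbiased quantizer from below by the depths of the caps of area $\lambda$ cut from a convex curve, as in the construction of a floating body. Parabolic caps would give exactly $K/(B-1)^2$. Comparing the true caps with hyperbolic ones shows that the total loss is less than one level. The details are in Appendix B.

## 4 Construction of the quantizer: the inner product guarantee

Given $D$, the coordinate errors of Algorithm 1 are centered and pairwise independent. As in [LMW26], the cross terms vanish, and (1) gives
$$\mathbb E\langle y,\widetilde x-x\rangle^2\le\frac{\pi}{2dn^2}\,\mathbb E\Big[\langle\varepsilon,y\rangle^2e^{\langle\varepsilon,x\rangle^2/3}\Big].$$
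The next lemma bounds this moment by its Gaussian value and completes the proof of Theorem 1.3. It is a covariance bound for a rank-one Ising model, and the method is standard in that area (see, e.g., [BB19]).

**Lemma 4.1.** *For unit $x$, $\ \mathbb E\big[\langle\varepsilon,y\rangle^2e^{\langle\varepsilon,x\rangle^2/3}\big]\le\sqrt3\,\big(\|y\|^2+2\langle x,y\rangle^2\big)$.*

*Proof.* Give $(\varepsilon,\zeta)\in\{\pm1\}^d\times\mathbb R$ a density proportional to $\exp(\zeta\langle\varepsilon,x\rangle-\frac34\zeta^2)$, and write $\mathbb E'$ for expectation under it. The marginal of $\varepsilon$ is proportional to $e^{\langle\varepsilon,x\rangle^2/3}$ and is centered.

Given $\zeta$, the signs are independent, with means $\tanh(\zeta x_j)$ and variances $w_j=\operatorname{sech}^2(\zeta x_j)\le1$. The density of $\zeta$ is $e^{-V}$ with $V''=\frac32-\sum_jw_jx_j^2>0$. The law of total variance and the Brascamp–Lieb inequality $\operatorname{Var}f(\zeta)\le\mathbb E'[f'^2/V'']$ [BL76] give
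$$\mathbb E'\langle\varepsilon,y\rangle^2\le\mathbb E'\Bigg[\sum_jw_jy_j^2+\frac{(\sum_jw_jx_jy_j)^2}{\frac32-\sum_jw_jx_j^2}\Bigg]=\mathbb E'\max_{c\in\mathbb R}\Big[\sum_jw_j(y_j+cx_j)^2-\tfrac32c^2\Big].$$
Replacing each $w_j$ by $1$ bounds this by $\|y\|^2+2\langle x,y\rangle^2$. Multiply by the normalizing constant, which is at most $\sqrt3$ by (2). ∎

## Limitations

For $B\ge3$, our upper and lower bounds differ by slightly less than one level, and we do not estimate $d_0$. The lower bounds concern the schemes of Section 1.1. They do not cover side information, block codes, or quantizers that depend on the signs. For input-dependent scale factors we prove only Corollary A.3. We treat shared randomness and evaluations of $G$ as exact.

## A Full proof of Theorem 1.1

Let $X_d=\sqrt d\,x_1$ for $x$ uniform on $\mathcal S^{d-1}$, and let $\mu_d$ be its law. It has a positive continuous density on $(-\sqrt d,\sqrt d)$. The first lemma applies to every sign-equivariant vector quantizer, coordinatewise or not.

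**Lemma A.1.** *Let $\beta\in L^2(\mathcal S^{d-1};\mathbb R^d)$ satisfy $\beta(Dx)=D\beta(x)$ for all sign matrices $D$. Put $\beta_r(x)=\mathbb E\,R_r^\top\beta(R_rx)$. For every $r\ge1$, $\beta_r=0$ a.e. if and only if $\beta_1=0$ a.e.*

*Proof.* For orthogonal $O$, the operator $(\mathsf U_Of)(x)=O^\top f(Ox)$ is unitary, and $\mathsf U_{OO'}=\mathsf U_{O'}\mathsf U_O$. The group average $\mathsf P=\mathbb E\,\mathsf U_D$ is an orthogonal projection that fixes $\beta$. Since $H^2=I$, $\mathsf U_H$ is self-adjoint.

Therefore $\beta_r=(\mathsf P\mathsf U_H)^r\beta=T^r\beta$, where $T=\mathsf P\mathsf U_H\mathsf P$ is self-adjoint. For such an operator, $\ker T^r=\ker T$. ∎

**Lemma A.2.** *Define $(A_dg)(x)=\mathbb E[\varepsilon\,g(\langle\varepsilon,x\rangle)]$. Then $A_d$ is a bounded injective operator from the odd functions in $L^2(\mu_d)$ to $L^2(\mathcal S^{d-1};\mathbb R^d)$.*

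*Proof.* Jensen's inequality gives $\|A_dg\|\le\sqrt d\,\|g\|$. Suppose $A_dg=0$ a.e. By Fubini's theorem there are $\xi_j\to0$ in $\mathbb R^{d-2}$ such that, with $\rho_j=(1-\|\xi_j\|^2)^{1/2}$,
$$(A_dg)(\rho_j\cos\theta,\rho_j\sin\theta,\xi_j)=0\quad\text{for a.e. }\theta .$$
The function $g$ is locally integrable on $(-\sqrt d,\sqrt d)$. So for each $\varepsilon'\in\{\pm1\}^{d-2}$, we have $g(\rho_jt+\langle\varepsilon',\xi_j\rangle)\to g(t)$ in $L^1[-\sqrt2,\sqrt2]$, and hence a.e. along a subsequence. In the limit, the first two coordinates of the equation read
$$g(\cos\theta+\sin\theta)\pm g(\cos\theta-\sin\theta)=0\quad\text{for a.e. }\theta.$$
Thus $g=0$ a.e. on $(-\sqrt2,\sqrt2)$.

Let $t_*\le\sqrt d$ be maximal with $g=0$ a.e. on $(-t_*,t_*)$, and suppose $t_*<\sqrt d$. Choose a unit vector with positive coordinates summing to $t_*$. For $x$ near this vector, every $\varepsilon\ne\pm\mathbf 1$ has $|\langle\varepsilon,x\rangle|<t_*$. For almost every such $x$, the equation therefore reduces to $g(\sum_jx_j)=0$.

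The map $x\mapsto\sum_jx_j$ is a submersion of the sphere there, because $t_*<\sqrt d$. So $g=0$ a.e. near $\pm t_*$, contradicting maximality. ∎

*Proof of Theorem 1.1.* The rows $v_i=R_{r-1}^\top D_rHe_i$ of $R_r$ (with $R_0=I$) all have the same symmetric law, since $\sqrt d\,D_rHe_i$ is uniform on the cube. We may therefore replace every $Q_i$ by the $B$-level quantizer
$$Q(t)=\epsilon\,Q_I(\epsilon t),\qquad I\text{ a uniform index},\ \epsilon\text{ a uniform sign},$$
without changing $\mathbb E\widetilde x$ or $\mathbb E\|\widetilde x-x\|^2$. The mean of $Q$ is $m$. Averaging over $x$ gives
$$\text{error}\ \ge\ \mathbb E\,(Q(X_d)-X_d)^2 .\tag{3}$$

In particular, $g(t)=m(t)-t$ is odd and belongs to $L^2(\mu_d)$. For $\beta(x)=d^{-1/2}(g(\sqrt d\,x_i))_i$, we have $\mathbb E\widetilde x-x=\beta_r(x)$ and $\beta_1=A_dg$. Apply Lemmas A.1 and A.2. ∎

Input-dependent scales, such as those in DRIVE and EDEN, do not repair a deterministic quantizer either.

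**Corollary A.3.** *Let $q$ be bounded, odd, and constant near $1$. Let $S$ be a bounded function invariant under sign changes. For every $r\ge1$, the estimate $\widetilde x=S(z)R_r^\top(q(z_i))_i$, where $z=\sqrt dR_rx$, is biased on a set of inputs of positive measure.*

*Proof.* By Lemma A.1 it suffices to take $r=1$. For all $x$ near $e_1$, the vector $(q(z_i))_i$ is a multiple of $\mathbf 1$, so $\widetilde x$ is a multiple of $e_1$. ∎

## B Full proofs of Theorems 1.2 and 1.4

### B.1 Scalar estimate

Fix $\lambda>0$ and a centered random variable $Y$ of finite variance. For $p\in[0,1]$ define
$$\theta_p(q)=\mathbb E(Y-q)_++(1-p)q,\qquad\ell(p)=\inf_{a<a'}\frac{\lambda+\int_a^{a'}\theta_p(q)\,dq}{a'-a}.$$
Since $\mathbb E(Y-q)_+\ge\max(0,-q)$, we have $\theta_p\ge0$. As an infimum of nonnegative affine functions, $\ell$ is nonnegative, concave and upper semicontinuous, hence continuous on $[0,1]$. Long intervals far from the origin show that $\ell(0)=\ell(1)=0$. We write $F_Z$ for the distribution function of $Z$.

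**Lemma B.1.** *Let $X=X_k$. Let $Q^{(j)}$ be $B$-level quantizers whose mean functions $m_j$ converge weakly in $L^2(\mu_k)$ to the identity. Then*
$$\liminf_j\,\mathbb E\,(Q^{(j)}(X)-X)^2\ \ge\ L_k:=2\int\ell(F_X(s))\,ds-2\lambda(B-1)-\mathbb EY^2-1 .$$

*Proof.* Fix the seed, so that $Z=Q^{(j)}(X)$ takes at most $B$ values. Apply the definition of $\ell$ to each gap between consecutive values, and use $\theta_p\ge0$ elsewhere. This gives
$$\int\ell(F_Z(q))\,dq\le\lambda(B-1)+\int_{\mathbb R}\theta_{F_Z(q)}(q)\,dq=\lambda(B-1)+\tfrac12\mathbb EY^2+\tfrac12\mathbb EZ^2.\tag{4}$$
For the equality, write the integrand as $\mathbb E(Y-q)_++q\,\mathbb P(Z>q)$ when $q>0$, and as $\mathbb E(q-Y)_++|q|\,\mathbb P(Z\le q)$ when $q<0$.

By concavity, $\ell(p)=\int_{(0,1)}(\min(p,u)-pu)\,\nu(du)$ with $\nu=-\ell''\ge0$. So the left side of (4) equals $\int C_Z\,d\nu$, where
$$C_Z(u)=\int\big(\min(F_Z(q),u)-uF_Z(q)\big)dq\ge0.$$
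Choose $t_u$ with $F_X(t_u)=u$. Hoeffding's covariance identity gives
$$\operatorname{Cov}(Z,\mathbf 1_{X>t_u})=\int\big(\mathbb P(Z\le q,X\le t_u)-uF_Z(q)\big)dq\le C_Z(u),$$
with equality if $Z$ is replaced by $X$.

Averaged over the seed, the covariance becomes $\operatorname{Cov}(m_j(X),\mathbf 1_{X>t_u})$, which tends to $C_X(u)$. By Fatou's lemma, the seed average of the left side of (4) has lower limit at least $\int C_X\,d\nu=\int\ell(F_X)$. To finish, expand the squared error and use $\mathbb E[Xm_j(X)]\to1$. ∎

As $k\to\infty$, $F_{X_k}\to\Phi$ pointwise. So Fatou's lemma gives
$$\liminf_kL_k\ge L:=2\int\ell(\Phi(s))\,ds-2\lambda(B-1)-\mathbb EY^2-1.$$

**Lemma B.2.** *Let $N=B-1+\sqrt{3\pi/10}<B$. There is a choice of $Y,\lambda$ with $L\ge K/N^2$. For $B=2$ there is a choice with $L\ge\Lambda^2-1$.*

The proof needs a bound on the area of a cap. Let $\eta=\varphi/(1-\Phi)$. Conditioned on $\gamma>s$, the variable $\gamma$ has mean $\eta(s)$ and variance $1+s\eta(s)-\eta(s)^2$. For $s\ge0$ it follows that
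$$\eta(s)\ge s,\qquad\eta(s)^2\le1+s\eta(s),\qquad\eta(s)^2\le s^2+2.\tag{5}$$

**Claim B.3.** *Fix $s\ge0$. Let $h(w)=\int_0^w(w-u)e^{-su-u^2/2}du$ and $\kappa^2=\frac49(s^2+3)$. For all $y>0$,*
$$\Big(\int_{\mathbb R}(y-h)_+\Big)^2\le\tfrac{32}9\,y^3\big(1+\tfrac3{10}\kappa^2y\big).$$

*Proof.* Write $\eta=\eta(s)$. The variable $\tau=h'(w)$ ranges over $(-\Phi(s)/\varphi(s),1/\eta)$, and both endpoints have modulus at least $1/\eta$. Put $J(\tau)=h''(w)$, and let $h^*$ be the Legendre transform of $h$. Then
$$J'=-(s+w),\qquad J''=-1/J=-(h^*)'',\qquad 1-J(\tau)=s\tau+h^*(\tau).$$

The function $J$ is positive and concave, satisfies $J(0)=1$, and tends to $0$ at both endpoints. Concavity gives $1-J\le\eta|\tau|$. Also $1-J\ge s\tau\ge-\eta|\tau|$, so $|1-J|\le\eta|\tau|$. Concavity further gives $J(v\tau)\ge1-v$ for $0\le v\le1$, whence
$$h^*(\tau)=\tau^2\int_0^1\frac{1-v}{J(v\tau)}\,dv\le\tau^2.$$

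By AM–GM, $3J^{2/3}+J^2\ge4J$. With these bounds and (5), this yields
$$J^{2/3}\ge1-\tfrac23(1-J)-\tfrac13(1-J)^2\ge(1-s\tau/3)^2-\kappa^2\tau^2=:P(\tau).$$
In particular, the interval $\{P>0\}$ lies in the range of $\tau$. On that interval, $(h^*)''\le P^{-3/2}=-\kappa^{-2}(\sqrt P)''$. Integrating twice from $0$,
$$h^*(\tau)\le\kappa^{-2}\big(1-s\tau/3-\sqrt{P(\tau)}\big).$$

If $h(w)\le y$, then $w\tau\le y+h^*(\tau)$. Take $1/\tau=s/3\pm\kappa\cosh v$ with $v>0$, so that $\sqrt P=|\tau|\kappa\sinh v$. We obtain
$$|w-sy/3|\le\inf_{v>0}\big(y\kappa\cosh v+e^{-v}/\kappa\big)=\sqrt{2y+\kappa^2y^2}.$$
Hence $\int(y-h)_+\le2\int_0^y\sqrt{2u+\kappa^2u^2}\,du$. By Cauchy–Schwarz, the square of this is at most $4\int_0^y\sqrt u\,du\cdot\int_0^y\sqrt u\,(2+\kappa^2u)\,du$, which is the stated bound. ∎

*Proof of Lemma B.2.* By the definition of $\ell$,
$$\int(a-\theta_p)_+\le\lambda\quad\Longrightarrow\quad\ell(p)\ge a.\tag{6}$$
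For $B=2$, take $Y=0$. The integral in (6) is $a^2/(2p(1-p))$, so $L\ge2\sqrt{2\lambda}\,\Lambda-2\lambda-1$. Choose $2\lambda=\Lambda^2$.

For general $B$, take $Y=\gamma$. Then $\theta_{\Phi(s)}(s+w)=\varphi(s)(1+h(w))$, with $h$ as in Claim B.3. The function $\delta(s)=\ell(\Phi(s))-\varphi(s)$ is even, and
$$L=2\int_{\mathbb R}\delta-2\lambda(B-1).$$
We compare $\delta$ with the parabolic depth $\delta_0=(9\lambda^2\varphi/32)^{1/3}$. Since $(\int\varphi^{1/3})^3=12K$, we have $\int\delta_0=\frac32K^{1/3}\lambda^{2/3}$.

For $s>0$, put $v(s)=\int_s^\infty\delta_0$, $t=s/\sqrt3$ and $a=1/(1+t^2)$. Hölder's inequality and $(1-a)/t\le\sqrt a$ give
$$\frac{v(s)}{\sqrt3\,\delta_0(s)}=\int_0^\infty e^{-tu-u^2/2}du\le\Big(\frac{1-a}t\Big)^{1-a}\Big(\frac{\pi a}2\Big)^{a/2}\le\sqrt{\frac{\pi a}2}.$$
Equivalently, $\kappa^2v^2\le2\pi\delta_0^2$.

Set $c=\lambda\sqrt{27\pi/160}$, and define $\rho=\rho(v)\in(0,1)$ by $v=c\rho^2/\sqrt{1-\rho^3}$. Claim B.3 with $y=\rho\delta_0/\varphi$ gives
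$$\Big(\varphi\int(y-h)_+\Big)^2\le\lambda^2\rho^3\Big(1+\frac{27\lambda^2\kappa^2\rho}{320\,\delta_0^2}\Big)\le\lambda^2\Big(\rho^3+\frac{c^2\rho^4}{v^2}\Big)=\lambda^2 .$$
By (6), $\delta\ge\rho\delta_0$. Since $dv=-\delta_0\,ds$,
$$\int_{\mathbb R}(\delta_0-\delta)\le2\int_0^\infty(1-\rho(v))\,dv=2\int_0^1\frac{c\rho^2\,d\rho}{\sqrt{1-\rho^3}}=\frac{4c}3=\lambda\sqrt{\frac{3\pi}{10}}.$$
Thus $L\ge3K^{1/3}\lambda^{2/3}-2\lambda N$. Choose $\lambda=K/N^3$. ∎

### B.2 The vector lower bounds

*Proof of the lower bounds in Theorem 1.2.* Consider an unbiased scheme of finite error. By Theorem 1.1, its symmetrized quantizer $Q$ has mean equal to the identity $\mu_d$-a.e. Apply Lemma B.1 to the constant sequence $Q$ and use (3). This gives $\mathcal E_r(B,d)\ge L_d$ for every $r$. Now use $\liminf L_d\ge L$ and Lemma B.2. ∎

*Proof of Theorem 1.4.* Pass to a subsequence along which the errors tend to their lower limit $E$, which we may assume finite. Let $Q^{(d)}$ be the symmetrized quantizers, and let $g_d(t)=\mathbb EQ^{(d)}(t)-t$.

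Fix a power of two $k\ge4$, and consider unit inputs supported on the first $k$ coordinates. Averaging over them shows that the error is at least $\mathbb E(Q^{(d)}(X_k)-X_k)^2$. In particular, $(g_d)$ is bounded in $L^2(\mu_k)$.

For these inputs, the first $k$ coordinates of the bias equal $A_kg_d$, so $A_kg_d\to0$. By Lemma A.2, every weak cluster point of $(g_d)$ is zero, and hence $g_d\to0$ weakly. Lemma B.1 gives $E\ge L_k$. Let $k\to\infty$ and apply Lemma B.2. ∎

### B.3 The one-bit upper bound

Following [JGC26], draw a threshold $S$ with density $\sqrt{\Phi(1-\Phi)}/\Lambda$ and set
$$Q(t)=\Lambda\,\frac{\mathbf 1_{t>S}-(1-\Phi(S))}{\sqrt{\Phi(S)(1-\Phi(S))}}.$$
Then $\mathbb EQ(t)=\int_{-\infty}^t\Phi-\int_t^\infty(1-\Phi)=t$. The function $M(t)=\mathbb EQ(t)^2$ satisfies $\mathbb EM(\gamma)=\Lambda^2$. It therefore suffices to prove $\mathbb EM(\langle\varepsilon,x\rangle)\le\mathbb EM(\gamma)$ for unit $x$.

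Let $\xi=\frac12\log\frac\Phi{1-\Phi}$. Differentiation gives
$$M'=\Lambda\frac{2\Phi-1}{\sqrt{\Phi(1-\Phi)}}=2\Lambda\sinh\xi,\qquad M''=2\Lambda\,\xi'\cosh\xi.$$
The function $\eta$ is convex on $\mathbb R$ [Sam53], so $\xi'(t)=\frac12(\eta(t)+\eta(-t))$ is positive, even and convex. The same then holds for $\cosh\xi$, and for the product $M''$.

We finish with Eaton's comparison [Eat70]. For any $a,a'$, the function $f(w)=M(a+a'w)+M(a-a'w)$ is even, and $f''$ is nondecreasing on $[0,\infty)$. Hence $f'(w)/w$ is nondecreasing there, so $v\mapsto f(\sqrt v)$ is convex. Jensen's inequality gives $f(1)\le\mathbb Ef(\gamma)$. Replacing the signs by Gaussians one at a time proves the required inequality. Thus $\mathcal E_1(2,d)\le\Lambda^2-1$. ∎

### B.4 Comparison with a Haar rotation

It remains to prove the first inequality of Theorem 1.2. Let $u=BF(t)$, and let $q$ map each cell $\{j\le u<j+1\}$ to its Gaussian centroid. Put $\Delta=\mathbb E(\gamma-q(\gamma))^2$.

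With a Haar rotation, $q/\mathbb E[X_dq(X_d)]$ gives an unbiased scheme by symmetry. Its error tends to $\Delta/(1-\Delta)$, because $\mathbb E\gamma q(\gamma)=\mathbb Eq(\gamma)^2=1-\Delta$. So we must show that $\Delta(1+K/B^2)<K/B^2$.

Put $f=du/dt$, $c=12K/B^3$ and $z=t/\sqrt3$. Then $\varphi(t)=cf(t)^3$, and for any smooth $k(u)$, differentiation gives
$$\frac d{dt}\Big(\frac1\varphi\frac{d(ckf)}{dt}\Big)=k''-\Gamma k,\qquad\Gamma=\frac12\frac{d^2f^{-2}}{dt^2}=\frac{1+2z^2}{B^2\varphi(z)^2}.$$
A cell $(t_-,t_+)$ with centroid $\bar t$ contributes $\int\chi\,dt$ to $\Delta$, where $\chi(t)=\int_t^{t_+}(s-\bar t)\varphi(s)\,ds$. Note that $(\chi'/\varphi)'=-1$.

Suppose $k$ vanishes at both ends of the cell and satisfies $k''-\Gamma k\le-1$. Then $ckf-\chi$ is concave as a function of $\Phi(t)$ and vanishes at both ends, so it is nonnegative. The cell therefore contributes at most $c\int k\,du$.

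On interior cells, take $k=(u-j)(j+1-u)/2$, which has integral $1/12$.

On the first cell, $u^2\Gamma=(1+2z^2)/\eta(|z|)^2\ge1$. For $|z|\ge1$ this follows from (5). For $|z|\le1$, we have $\eta(0)<0.8$, and $\eta(1)<1.62$ by (5). Convexity and Cauchy–Schwarz then give $\eta(|z|)\le0.8+0.82|z|\le\sqrt{1+2z^2}$. We may therefore take $k=u^\alpha-u^2$ with $\alpha=(1+\sqrt5)/2$, whose integral is less than $0.585/12$. The last cell is symmetric.

Summing over cells gives $\Delta\le(K/B^2)(1-0.83/B)$. Finally, $(1-0.83/B)(1+K/B^2)<1$, because
$$\frac KB\Big(1-\frac{0.83}B\Big)\le\frac K{4\cdot0.83}<0.83 .$$
This completes the proof of Theorem 1.2. ∎
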